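\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\pf}{\noindent\textbf{Proof}. }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{Busy periods of polling systems in random environment without the branching property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider cyclic polling systems whose parameters and disciplines are resampled independently in every cycle. Each station has a monotone discipline which is either asymptotically proportional (gated, exhaustive) or limited ($k$-limited, Bernoulli, time-limited). We impose moment and irreducibility conditions and assume that the proportional stations alone are subcritical in the mean. The sign of a max--min $\delta$ of saturated drifts then separates busy periods of finite mean from those which may never end. If the proportional stations feed all limited stations and satisfy a Kesten-type condition with exponent $\kappa>1$, the tail of the busy period is equivalent to $Cy^{-\kappa}$ for $\delta<0$. For $\delta=0$, with a single bottleneck station whose quota has an exponential moment, the exponent becomes $1/\min(\kappa,2)$, with a logarithmic correction at $\kappa=2$.
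\end{abstract}

\section{Introduction}

Polling systems whose parameters are resampled as the server moves were introduced by MacPhee, Menshikov, Petritis and Popov \cite{M07,M08}. They found that light-tailed input can produce busy periods with only finitely many moments, and that null recurrence may occupy an open set of parameters. Vatutin represented such systems by multitype branching processes in random environment with a final product. He proved that the tail of the busy period has order $y^{-\kappa}$, where $\kappa$ is the Kesten exponent of a product of random matrices, obtaining an equivalence for zero switch-over times \cite{V09} and two-sided bounds for positive ones \cite{V10}.

These results concern disciplines with the branching property \cite{Res}, which is lost as soon as one station limits the number of services or the duration of a visit. Here we drop this property and allow any number of limited stations. Under the assumptions of Sections \ref{Smodel} and \ref{Smain} we obtain a stability criterion, the exact tail of the busy period in the stable region, and its exact tail on the boundary when there is a single bottleneck. In the stable region the limited stations affect the constant but not the exponent. For mixtures of branching and limited disciplines with positive arrival rates and switch-over times, null recurrence is confined to the boundary $\delta=0$ (Corollary \ref{Cnull}).

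In a fixed environment, stability under limited service is classical \cite{GS,FJ}. Comparison with saturated systems comes from these papers and from \cite{BJL}. Drifts attached to the faces of an orthant go back to \cite{MM}, and the compactification by which we average them to \cite{HK}. Our treatment of a life period follows the scheme of \cite{KKS,V10}. That a long busy period consists of one big jump and a deterministic descent is known for queues with heavy-tailed service times \cite{Zw}; see \cite{BF} for networks. In our model the jump is generated by the system itself, and its law depends on the state.

Sections \ref{Smodel} and \ref{Smain} contain the model and the theorems, Sections \ref{Saux}--\ref{Sproof} the proofs, and Section \ref{Spoll} the applications to classical disciplines.

\section{Monotone systems in random environment with final product}\label{Smodel}

A single server visits stations $1,\ldots,m$ in cyclic order. We record the system by a row vector with coordinates $0,1,\ldots,m$. Coordinate $i\ge1$ is the queue length at station $i$, and these coordinates form the \emph{state}. Coordinate $0$ is the accumulated \emph{final product}, for instance the elapsed time. We write $e_i$ for the unit vectors, $|x|$ for the $\ell^1$-norm and $\|A\|$ for the largest absolute row sum of a matrix. The letters $K,K_0,K_1$ denote positive constants.

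A cycle has $2m$ stages, namely the $m$ visits, each followed by a switch-over. A visit which finds $x$ customers at station $i$ adds a random vector $J_i(x)$ to the record. The next switch-over adds $\zeta_i\in\mathbb R_+\times\mathbb N_0^m$. The stations are split into a nonempty set $B$ and a set $L$, and $L_0:=L\cup\{0\}$.

The data of a cycle are an environment $\omega$, the functions $J_i$ and the vectors $\zeta_i$. The data of cycles $0,1,2,\ldots$ are iid. We count all $\zeta_i$ and the $J_j$, $j\in L$, as part of $\omega$. Given $\omega$, the $J_i$, $i\in B$, are independent. Thus the stages of one cycle may depend on each other arbitrarily through $\omega$.

A \emph{busy period} starts at the beginning of cycle $0$ in a state $v\ne0$ and ends with the first stage after which the system is empty. Let $\Upsilon$ be the number of cycles begun in it and $\Theta$ its final product. In the \emph{stopped} process all later increments are replaced by zero. Let $U(n)$ be the $B$-part of the state at the beginning of cycle $n$, and $\Delta(n)\in\mathbb R^{L_0}$ the increment of the other coordinates during that cycle.

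The following conditions are assumed throughout, for some $p>1$ and $\gamma\in(0,1)$.

\medskip
\textbf{A1. Monotonicity.} $J_i(0)=0$, and $x\mapsto xe_i+J_i(x)$ is a nondecreasing map from $\mathbb N_0$ to $\mathbb R_+\times\mathbb N_0^m$.

\textbf{A2. Proportional stations.} For $i\in B$ there are $\omega$-measurable $h_i\in\mathbb R_+^{m+1}$ and $M_i\ge\max(1,|h_i|)$ such that
\[
\E\big[\,|xe_i+J_i(x)-xh_i|^p\,\big|\,\omega\big]^{1/p}\le M_ix^{\gamma},\qquad x\in\mathbb N_0 .
\]

\textbf{A3. Limited stations.} For $j\in L$ there is an $\omega$-measurable \emph{quota} $q_j\in\mathbb N_0$ such that $J_j(x)=J_j(q_j)=:J_j(\infty)$ for $x\ge q_j$. In particular, a visit lowers queue $j$ by at most $q_j$.

\textbf{A4. Moments.} $\E\big(W\prod_{i\in B}M_i\big)^p<\infty$, where
\[
W:=1+\sum_{i=1}^m|\zeta_i|+\sum_{j\in L}\Big(q_j+\max_x|J_j(x)|\Big).
\]

\textbf{A5. Irreducibility.} (a) For every $k$ a cycle is \emph{quiet} with positive probability. This means that the switch-overs bring no customers, and that a visit which finds $x\ge1$ customers at a station $i$ (with $x\le k$ if $i\in B$) shortens that queue and brings no customers to the others.

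(b) For all $v\neq0$ and $R$, with positive probability there is $n<\Upsilon$ such that $|U(n)|$ and all limited queues exceed $R$ at the beginning of cycle $n$.
\medskip

We allow a limited station to be \emph{saturated}, that is, to have an infinite queue. The increment $\Delta(n)$ is still the sum of the increments of the stages. Let two systems use the same data and start from $v\le v'$. By A1 this order persists, and at every stage the second system adds at least as much to the final product and to each station which is not being visited. We refer to this fact as \emph{comparison}. It shows that $\Theta$ and $\Upsilon$ are nondecreasing in $v$.

For $i\in B$ let $H^{(i)}$ be the identity matrix of order $m+1$ with row $i$ replaced by $h_i$. Multiply these matrices in increasing order of $i$. Denote by $A$ the $B\times B$ block of the product and by $C$ its $B\times L_0$ block. With $(A_n,C_n)$ belonging to cycle $n$, put
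\[
\Pi_{k,n}:=A_k\cdots A_{n-1},\qquad \Xi_k:=\sum_{n\ge k}\Pi_{k,n}C_n,\qquad
s(x):=\lim_{n\to\infty}\big(\E\|\Pi_{0,n}\|^x\big)^{1/n},
\]
and $\Xi:=\Xi_0$. The function $s$ is finite and log-convex on $[0,p]$, and $s(1)$ is the spectral radius of $\E A$. It involves only the proportional stations.

\section{Statement of the main results}\label{Smain}

For $S\subset L$ let $o_S$ be the state in which the stations of $S$ are saturated and all others are empty. Let $\Delta^S(n)$ be the increments of the unstopped process started from $o_S$. By comparison its state is stochastically increasing in $n$. Hence the limits
\[
d_j(S):=\lim_{n\to\infty}\E\Delta^S_j(n)\in(-\infty,\infty],\qquad j\in S\cup\{0\},
\]
exist, and
\begin{equation}\label{mono}
d_j(S)\le d_j(S')\qquad\text{for } j\in S\subset S'.
\end{equation}
Put $d_j(S):=0$ for $j\in L\setminus S$. The vectors $d(S)$ are finite if $s(1)<1$ (Lemma \ref{Lav}). Define
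\[
\delta:=\max_{\emptyset\ne S\subset L}\ \min_{j\in S}d_j(S),\qquad \delta:=-\infty\ \text{ if } L=\emptyset .
\]

\begin{theorem}\label{Tstab}
Let $v\ne0$.

1) If $s(1)<1$ and $\delta<0$, then $\E_v\Upsilon<\infty$ and $\E_v\Theta<\infty$.

2) If $\delta>0$, then $\Pb_v(\Upsilon=\infty)>0$.
\end{theorem}

By a \emph{test function} we mean a bounded Lipschitz function on $\mathbb R^{L_0}$ vanishing near the origin. For the tails we need a vector form of Condition T of \cite{V10}.

\medskip
\textbf{Condition T.} We have $s(1)<1$, and $s(\kappa)=1$ for some $\kappa\in(1,p)$. There are a nonzero measure $\mu$ on $(0,\infty)^{L_0}$, finite outside every neighbourhood of the origin, and a positive function $r$ on $\mathbb R_+^B\setminus\{0\}$ such that for all $u\neq 0$ and all test functions $f$
\[
\lim_{y\to\infty}y^\kappa\,\E f(u\Xi/y)=r(u)\int f\,d\mu .
\]

Lemma \ref{LT} shows that this follows from Kesten's assumptions when $C$ has positive entries. Necessarily $\mu(tG)=t^{-\kappa}\mu(G)$, and $r$ is nondecreasing and homogeneous of degree $\kappa$. We set $r(0):=0$.

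Let $s(1)<1$, $\delta<0$ and $x\in(0,\infty)^L$. Define a path in $\mathbb R^{L_0}$ by
\begin{equation}\label{path}
\xi(0)=(0,x),\qquad \xi'(t)=d(S(t)),\qquad S(t)=\{j\in L:\xi_j(t)>0\},
\end{equation}
where a limited coordinate stays at zero once it gets there. After at most $|L|$ linear pieces $S(t)$ becomes empty, at a time $t_*$. Put $\Psi(x):=\xi_0(t_*)$, with $\Psi:=0$ if $L=\emptyset$.

\begin{theorem}\label{Tmain}
Let Condition T hold and $\delta<0$. Then for every $v\ne0$ the limit $c(v):=\lim_n\E_v[r(U(n));\,n<\Upsilon]$ exists in $(0,\infty)$, and, as $y\to\infty$,
\[
\Pb_v(\Theta>y)\sim c(v)\,\mu\{x:\ x_0+\Psi(x_L)>1\}\,y^{-\kappa}.
\]
The constant is positive and finite. In particular, for $a>0$ we have $\E_v\Theta^a<\infty$ exactly when $a<\kappa$.
\end{theorem}

Even for $L=\emptyset$ this gives an equivalence for the ordinary busy period, for which \cite{V10} has two-sided bounds.

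\begin{theorem}\label{Tcrit}
Let Condition T hold. Suppose that a station $j\in L$ has a quota with a finite exponential moment, and that
\begin{equation}\label{bottle}
d_j(\{j\})=0,\qquad d_j(S)>0>\min_{i\in S}d_i(S)\quad\text{whenever }\{j\}\subsetneq S\subset L .
\end{equation}
Then for every $v\ne0$ the busy period ends a.s., and there is $c_0(v)\in(0,\infty)$ such that
\[
\Pb_v(\Theta>y)\sim c_0(v)\times
\begin{cases}
y^{-1/\kappa}, & 1<\kappa<2,\\
(y\log y)^{-1/2}, & \kappa=2,\\
y^{-1/2}, & \kappa>2 .
\end{cases}
\]
\end{theorem}

By (\ref{mono}), condition (\ref{bottle}) implies $\delta=0$, and for one limited station it is the same as $\delta=0$. We do not treat the other points of this boundary. Nor do we treat disciplines which serve an unbounded but sublinear number of customers.

\section{Auxiliary results}\label{Saux}

We quote Theorems 3 and 4 of \cite{Kes} in the form we need. Here $|\cdot|_2$ is the Euclidean norm.

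\begin{theorem}[Kesten]\label{TK}
Let $A_n$ be iid nonnegative $d\times d$ matrices without zero rows and with a negative top Lyapunov exponent. Suppose that the logarithms of the spectral radii of the strictly positive products of matrices from the support generate a dense subgroup of $\mathbb R$, and that for some $\kappa_0>0$
\[
\E\Big(\min_i\sum_ja_{ij}\Big)^{\kappa_0}\ge d^{\kappa_0/2},\qquad \E\|A\|^{\kappa_0}\log^+\|A\|<\infty .
\]
Then $s(\kappa)=1$ for some $\kappa\in(0,\kappa_0]$. There are a positive function $r$ and a finite nonzero measure $\Lambda$ such that for $u\in\mathbb R^d_+\setminus\{0\}$ and $T_y:=\min\{n:|u\Pi_{0,n}|_2>y\}$
\[
y^\kappa\,\Pb\big(T_y<\infty,\ u\Pi_{0,T_y}/y\in\cdot\,\big)\to r(u)\Lambda\quad\text{weakly}.
\]
If the pairs $(A_n,C_n)$ are iid, $C_n\ge0$ and $\E\|C\|^\kappa<\infty$, then $\Pb(\|\Xi\|>y)=O(y^{-\kappa})$.
\end{theorem}

\begin{lemma}\label{Lpert}
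Let $\Pb(|Y|>y)=O(y^{-\kappa})$ and $Y=Y_k+R_k$, where the splitting may depend on $y$. Suppose that $\lim_k\limsup_y y^\kappa\Pb(|R_k|>\varepsilon y)=0$ for all $\varepsilon>0$. If $f$ is a test function and $y^\kappa\E f(Y_k/y)\to a_k$ for each $k$, then $a_k$ converges and $y^\kappa\E f(Y/y)\to\lim a_k$.
\end{lemma}

\pf If $f$ vanishes on $\{|x|\le2c\}$ and $\varepsilon<c$, then
\[
|f(Y/y)-f(Y_k/y)|\le K\,I\{|R_k|>\varepsilon y\}+K\varepsilon\,I\{|Y|>cy\}.
\]
Take expectations, multiply by $y^\kappa$, and let in turn $y\to\infty$, $k\to\infty$, $\varepsilon\to0$. \epf

Let $A^\circ$ be $A$ without the rows and columns of those stations whose columns vanish a.s. Such a column appears when the last station of $B$ is served exhaustively.

\begin{lemma}\label{LT}
Let $s(1)<1=s(\kappa)$ with $1<\kappa<p$. Suppose that a.s. $A$ has no zero rows and $C$ has positive entries, and that $A^\circ$ satisfies the hypotheses of Theorem \ref{TK}. Then Condition T holds.
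\end{lemma}

\pf The matrices $A$ and $A^\circ$ have the same function $s$, and the positive root of $s=1$ is unique. First let $u$ be supported by the stations of $A^\circ$. For $\eta\in(0,1)$ and $T=T_{\eta y}$ write
\[
u\Xi=u\Pi_{0,T}\Xi_T\,I\{T<\infty\}+R,\qquad R:=\sum_{n<T}u\Pi_{0,n}C_n .
\]
Let $N(t)$ be the sum of $\|C_n\|$ over all $n$ with $t/2<|u\Pi_{0,n}|_2\le t$. Such an $n$ exists with probability at most $Kt^{-\kappa}$. If $n_0$ is the first one, all the others satisfy $\|\Pi_{n_0,n}\|\ge c$ for a constant $c>0$. Now $\Pb(\|\Pi_{0,n}\|\ge c)$ decays geometrically, and $\E\|C\|^p<\infty$ by A4. The strong Markov property and Minkowski's inequality therefore give $\E N(t)^p\le Kt^{-\kappa}$. Summing over $t=2^{-k}\eta y$, $k\ge0$, we get $(\E|R|^p)^{1/p}\le K(\eta y)^{1-\kappa/p}$, so that
\begin{equation}\label{Rsmall}
y^\kappa\Pb(|R|>\varepsilon y)\le K\varepsilon^{-p}\eta^{p-\kappa}.
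\end{equation}

By Theorem \ref{TK}, $y^\kappa\Pb(T<\infty,\,u\Pi_{0,T}\Xi_T/y\in\cdot\,)$ converges weakly to $r(u)\mu_\eta$, where $\mu_\eta$ is the image of $\eta^{-\kappa}\Lambda\otimes\Pb$ under $(w,\Xi)\mapsto\eta w\Xi$. This is a finite nonzero measure on $(0,\infty)^{L_0}$. Lemma \ref{Lpert} and the tail bound for $\Xi$ give the required convergence to a measure $\mu$ on $\mathbb R_+^{L_0}\setminus\{0\}$ which does not depend on $u$. It is nonzero because $R\ge0$. By (\ref{Rsmall}),
\[
\mu\{|x|>1,\ x_j<t\}\le K\eta^{p-\kappa}+\mu_\eta\{x_j\le t\}.
\]
Letting $t\to0$ and then $\eta\to0$, we see that $\mu$ is carried by $(0,\infty)^{L_0}$.

For general $u$ use $u\Xi=uC_0+uA_0\Xi_1$. The first term is negligible by Lemma \ref{Lpert}, and dominated convergence gives the claim with $r(u):=\E\, r(uA_0)>0$. \epf

The next lemma is a Nagaev-type inequality for stopped sums.

\begin{lemma}\label{LN}
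Let $X_k$ be adapted to $(\mathcal F_k)$, with $\Pb(|X_k|>t\,|\,\mathcal F_{k-1})\le Kt^{-\beta}$ for all $t>0$ and some $\beta>1$. Put $\mathcal M_n:=\sum_{k\le n}(X_k-\E[X_k|\mathcal F_{k-1}])$. For each $a>0$ there is $K_1$ such that for all $y\ge1$ and all stopping times $\tau\le ay$
\[
\Pb\Big(\max_{n\le\tau}|\mathcal M_n|>y\Big)\le K_1\,y^{-\beta}\,\E\tau .
\]
\end{lemma}

\pf Write $\mathcal M=\mathcal M'+\mathcal M''$ according to whether $|X_k|\le y$ or not. Then $\E\max_{n\le\tau}|\mathcal M_n''|\le K_1y^{1-\beta}\E\tau$. Fix $b\in(1,\min(\beta,2))$ and $q>\max(\beta,2)$. The increments of $\mathcal M'$ have conditional variances $O(y^{2-b})$ and conditional $q$-th moments $O(y^{q-\beta})$. The Burkholder--Rosenthal inequality \cite{Bur} and the bound $\tau\le ay$ give
\[
\E\max_{n\le\tau}|\mathcal M_n'|^q\le K_1\big(y^{q-1-(b-1)q/2}+y^{q-\beta}\big)\E\tau .
\]
Take $q$ large and apply Markov's inequality to both parts. \epf

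\begin{lemma}\label{Lcorr}
Let a state $o$ of a countable Markov chain with kernel $P$ be accessible from every state. For any finite set $G$ and any $K$ there is a bounded $\varphi\ge0$ such that $P\varphi-\varphi\le-K I_G$ at all states other than $o$.
\end{lemma}

\pf Let $\tau$ be the hitting time of $o$ and $\varphi(x):=K_1\E_x\min(\tau,n)$. For $x\ne o$ we have $P\varphi(x)-\varphi(x)=-K_1\Pb_x(\tau\le n)$. Take $n$ and then $K_1$ large. \epf

\section{The final product of a life period}\label{Sblock}

In this section and the next one $s(1)<1$. We fix $\beta\in(1,p]$ such that $s<1$ on $[1,\beta)$ and $\Pb(\|\Xi\|>y)\le Ky^{-\beta}$. Any $\beta$ close to $1$ will do, since then $s(\beta)<1$ and $\E\|\Xi\|^\beta<\infty$. Under Condition T we take $\beta=\kappa$.

In this section $U$ and $\Delta$ belong to the stopped process. Its initial state $v$ has $B$-part $u$ and may have saturated stations, in which case stopping never occurs.

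\begin{lemma}\label{Lstep}
$\E_v|U(1)-uA_0|^p+\E_v|\Delta(0)-uC_0|^p\le K(1+|u|)^{\gamma p}$.
\end{lemma}

\pf Follow the vector $X$ whose $B$-part consists of the current proportional queues and whose other coordinates are the increments since the beginning of the cycle. A visit to $i\in B$ replaces $X$ by $XH^{(i)}$ plus an error. Every other stage just adds an error, and these errors have total norm at most $W$. After stopping all errors vanish.

We use $L^p$-norms conditional on $\omega$. By A2 a visit to $i\in B$ multiplies the norm of the $B$-part by at most $2M_i$. Before this visit the norm is therefore at most $(1+|u|)W\prod_{k\in B,k<i}2M_k$. By A2 and Jensen's inequality, the error of the visit has norm at most $(1+|u|)^\gamma W\prod_{k\in B,k\le i}2M_k$. Each error is afterwards multiplied by the remaining matrices, and $\|H^{(k)}\|\le M_k$. Add the errors and apply A4. \epf

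Let $\bar U$ and $\bar\Delta$ belong to the system which starts from $u$ with all limited stations saturated. Let $\sigma=\sigma_1<\sigma_2<\ldots$ be the times $n\ge1$ with $\bar U(n)=0$, and $\sigma_0:=0$. The cycles $\sigma_{k-1},\ldots,\sigma_k-1$ form the $k$-th \emph{block}. For branching disciplines on $B$, $\bar U$ is a branching process with immigration in random environment, and the blocks correspond to its life periods. By comparison $U\le\bar U$, so $U(\sigma_k)=0$ for $k\ge1$. Comparison also gives
\begin{equation}\label{dom}
|\Delta(n)|\le\Delta^*(n):=\sum_{j\in L_0}\bar\Delta_j(n)+2W_n,\qquad \Delta^*(n)\ge1 .
\end{equation}
Both facts hold for the unstopped process as well. Let $D_k^*$ be the sum of $\Delta^*(n)$ over the $k$-th block, and $\hat D_k$ the sum of the stopped increments $\Delta(n)$. We omit the index when $k=1$. Fix $\beta_1$ with $\max(1,\gamma\beta)\le\beta_1<\beta$.

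\begin{lemma}\label{Lrem}
There is $\rho<1$ such that
\begin{equation}\label{geom}
\E\big[(1+|\bar U(n)|)^{\beta_1};\ \sigma>n\big]\le K\rho^n(1+|u|)^{\beta_1}.
\end{equation}
For every $k\ge0$,
\begin{equation}\label{split}
\sum_{k\le n<\sigma}\Delta(n)=U(k)\Xi_k\,I\{\sigma>k\}+R_k,\qquad
\Pb(|R_k|>y)\le K\rho^{k/2}(1+|u|)^{\beta_1}y^{-\beta}.
\end{equation}
Moreover, $\Pb(D^*>y)=O(y^{-\beta})$ for each $u$.
\end{lemma}

\pf Choose $N$ with $(\E\|\Pi_{0,N}\|^{\beta_1})^{1/\beta_1}\le1/4$. Iterating Lemma \ref{Lstep}, we find that $\bar U(N)-u\Pi_{0,N}$ has $L^p$-norm at most $K(1+|u|)^\gamma$. Hence $V(u):=(1+|u|)^{\beta_1}$ satisfies $PV\le V/2$ outside a finite set, where $P$ is the $N$-step kernel of $\bar U$. Quiet cycles lead to $0$ and keep $\bar U$ there. By Lemma \ref{Lcorr} there are a bounded $\varphi\ge0$ and $\rho_1<1$ with
\[
P(V+\varphi)\le V+\varphi-V/2\le\rho_1(V+\varphi)\qquad\text{for }u\ne0 .
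\]
Iteration gives (\ref{geom}) for $u\ne0$ and multiples of $N$. The other $n$, and $u=0$, follow since $\E V(\bar U(1))\le KV(u)$.

Put $\varepsilon_n:=U(n+1)-U(n)A_n$ and $\eta_n:=\Delta(n)-U(n)C_n$. Since $\Xi_n=C_n+A_n\Xi_{n+1}$,
\[
\Delta(n)=U(n)\Xi_n-U(n+1)\Xi_{n+1}+\eta_n+\varepsilon_n\Xi_{n+1}.
\]
As $U(\sigma)=0$, the identity in (\ref{split}) holds with $R_k=\sum_{k\le n<\sigma}(\eta_n+\varepsilon_n\Xi_{n+1})$. If $|R_k|>y$, then for some $n$ the $n$-th term exceeds $y/(2(n+1)^2)$ in norm. The matrix $\Xi_{n+1}$ is independent of cycles $0,\ldots,n$. By Lemma \ref{Lstep},
\[
\Pb(|R_k|>y)\le Ky^{-\beta}\sum_{n\ge k}(n+1)^{2\beta}\,\E\big[(1+|\bar U(n)|)^{\gamma\beta};\ \sigma>n\big],
\]
and (\ref{geom}) gives (\ref{split}). For $D^*$, apply (\ref{split}) with $k=0$ to the saturated system, and note that $\sum_{n<\sigma}W_n\in L^p$ by (\ref{geom}) and Minkowski's inequality. \epf

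\begin{lemma}\label{Lrv}
Let Condition T hold. Then $b_n(v):=\E_v[r(U(n));\,\sigma>n]$ has a finite limit $b(v)$, and for every test function $f$
\[
y^\kappa\,\E_vf(\hat D/y)\to b(v)\int f\,d\mu .
\]
The numbers $b_n(v)$ are bounded uniformly in $n$ and in the states $v$ with $u=0$. There is $R_0$ such that $b(v)>0$ whenever $\Pb_v(|U(n)|\ge R_0,\,\sigma>n)>0$ for some $n\ge0$.
\end{lemma}

\pf The contribution of the first $k$ cycles to $\hat D$ lies in $L^p$, and so does $U(k)$. Since $\Xi_k$ is independent of these cycles, dominated convergence gives
\[
y^\kappa\,\E\big[f(U(k)\Xi_k/y);\ \sigma>k\big]\to b_k(v)\int f\,d\mu .
\]
The first assertion follows from (\ref{split}) and Lemma \ref{Lpert}. If $u=0$, then $b_n(v)\le b_n(o_L)$ by comparison, which gives the second.

By (\ref{split}) with $k=0$,
\[
\liminf_{y\to\infty}y^\kappa\Pb_v(|\hat D|>y)\ge K_1|u|^\kappa-K(1+|u|)^{\beta_1}.
\]
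Thus $b(v)>0$ if $|u|\ge R_0$, for a suitable $R_0$. Restarting $\bar U$ from $U(n)$ at a time $n<\sigma$ can only shorten the block. Hence, if such a state $v'$ is occupied at a time $n<\sigma$ with probability $\pi>0$, then $b(v)\ge\pi b(v')>0$. \epf

\section{The limited queues}\label{Slim}

We now observe the unstopped process at the ends of blocks. Its state is then a point $Z_k$ of the compact space $\mathcal Z:=(\mathbb N_0\cup\{\infty\})^L$, the proportional stations being empty. The blocks which start from $\bar U=0$ are iid, so $(Z_k)$ is a Markov chain.

Let $D(z)\in\mathbb R^{L_0}$ be the increment over a block started from $z$. By (\ref{dom}), $|D(z)|\le D^*$. If $z_j$ exceeds the sum of the quotas of station $j$ over the block, then $z_j$ can be replaced by $\infty$ without changing $D(z)$. Therefore the chain is Feller, and the functions
\[
g(z):=\E D(z),\qquad g_N(z):=\frac1N\sum_{k<N}\E_zg(Z_k)
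\]
are continuous on $\mathcal Z$. The \emph{face} of $S\subset L$ consists of the points whose infinite coordinates are exactly those in $S$. The chain never leaves its face. Call $S$ \emph{regular} if its face carries a stationary probability law; the set $L$ is regular. For $T\subset L$ let $\mathcal K_T$ be the convex hull of the vectors $\bar\sigma d(S)$ over regular $S\supset T$, where $\bar\sigma$ is the mean length of a block started from $\bar U=0$.

\begin{lemma}\label{Lav}
All $d(S)$ are finite, and for regular $S$ the averages $n^{-1}\sum_{l<n}\E\Delta^S(l)$ tend to $d(S)$. For every $\varepsilon>0$ there are $N$ and $R$ such that, for all $T\subset L$,
\[
\operatorname{dist}(g_N(z),\mathcal K_T)\le\varepsilon\qquad\text{whenever } z_j\ge R\text{ for all }j\in T .
\]
\end{lemma}

\pf Let $\Gamma(n)$ and $\Gamma^*(n)$ be the sums of $\Delta^S(l)$ and of $\Delta^*(l)$ over $l<n$, and let $k=\lfloor n/\bar\sigma\rfloor$. Both $\Gamma^*(n)/n$ and $\Gamma^*(\sigma_k)/n$ converge in mean to $\E D^*/\bar\sigma$, by the renewal-reward theorem and the law of large numbers. In particular, $d(S)$ is finite. Since $|\Gamma(n)-\Gamma(\sigma_k)|\le|\Gamma^*(n)-\Gamma^*(\sigma_k)|$,
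\begin{equation}\label{clock}
\bar\sigma\,\E\Gamma(n)/n-g_k(o_S)\to0 .
\end{equation}

Let $S$ be regular, with a stationary law $\pi_S$. A quiet cycle is a whole block, so $o_S$ is accessible from every point of the face. Hence $\pi_S$ is unique and $g_k(o_S)\to\int g\,d\pi_S$. For $j\in L\setminus S$ the $j$-th coordinate of this integral is the mean of an integrable increment of a finite stationary sequence, so it is zero. The other coordinates are found from (\ref{clock}). Thus $\int g\,d\pi_S=\bar\sigma d(S)$, and the first assertion follows.

The set $\mathcal Z_T:=\{z:z_j=\infty\text{ for }j\in T\}$ is compact and invariant. For any $z_N\in\mathcal Z_T$, every weak limit point of $N^{-1}\sum_{k<N}\Pb_{z_N}(Z_k\in\cdot\,)$ is stationary, by the Feller property. It is therefore a mixture of the $\pi_S$ with regular $S\supset T$. It follows that $\operatorname{dist}(g_N,\mathcal K_T)\to0$ uniformly on $\mathcal Z_T$. Fix $N$ for which this distance is at most $\varepsilon/2$ for every $T$, and choose $R$ by the uniform continuity of $g_N$. \epf

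For the rest of this section we are in one of two cases. In each there is a set $F$ of saturated stations, and $\tau:=\min\{k\ge1:Z_k=o_F\}$.

\medskip
\emph{Case I.} Here $\delta<0$, $F:=\emptyset$ and $i:=0$. We put $\Sigma:=\Theta$ and let $\mathcal N$ be the index of the block in which the busy period ends.

\emph{Case II.} Here (\ref{bottle}) holds, $F:=\{j\}$ and $i:=j$. We put $\mathcal N:=\tau$ and let $\Sigma$ be the increment of coordinate $j$ over the first $\tau$ blocks.
\medskip

In both cases
\begin{equation}\label{SF}
\min_{l\in S\setminus F}d_l(S)<0\qquad\text{whenever }F\subsetneq S\subset L .
\end{equation}
Also $\mathcal N\le\tau$ and $|\Sigma|\le\Theta^*:=\sum_{k\le\tau}D_k^*$. On the face of $F$ we write $|z|$ for the sum of the finite coordinates.

\begin{lemma}\label{Lup}
For $z$ in the face of $F$ we have $\E_z\Theta^*\le K(1+|z|)$ and
\[
\Pb_z(\Theta^*>y)\le K(1+|z|)\,y^{-\beta}\qquad\text{for }y\ge K_0(1+|z|).
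\]
Moreover, $\E_v\Theta^*<\infty$ for every state $v$ whose saturated stations are those of $F$.
\end{lemma}

\pf By (\ref{SF}) we can list $L\setminus F$ as $l_1,\ldots,l_n$ so that $d_{l_k}(F\cup\{l_k,\ldots,l_n\})<0$ for all $k$. Let $S\supsetneq F$ and let $l_k$ be its first element in the list. Then $d_{l_k}(S)<0$ by (\ref{mono}), while the earlier coordinates of $d(S)$ vanish. Choosing positive weights $a_n,a_{n-1},\ldots,a_1$ successively large, we obtain $\bar\sigma\sum_ka_kd_{l_k}(S)\le-2$ for all $S\supsetneq F$.

By Lemma \ref{Lav}, for some $N$ the function $\sum_ka_kz_{l_k}$ has $N$-step drift at most $-1$ outside a finite subset of the face. By Lemma \ref{Lcorr} we can add a bounded function to it and get $V\ge0$ with $N$-step drift at most $-1$ at every $z\ne o_F$.

Let $z\ne o_F$, and let $\tau'$ be the hitting time of $o_F$ by $(Z_{kN})$. Then $\tau\le N\tau'$ and $\E_z\tau'\le V(z)\le K(1+|z|)$. Wald's identity bounds $\E_z\Theta^*$. If $\tau'>k\ge2V(z)$, the martingale part of $V(Z_{kN})$ is at least $k/2$. Lemma \ref{LN}, applied with $\min(\tau',k)$, gives $\Pb_z(\tau'>k)\le Kk^{-\beta}\E_z\tau'$. Take $k=\lfloor y/(2N\E D^*)\rfloor$. Then
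\[
\Pb_z(\Theta^*>y)\le\Pb_z(\tau'>k)+\Pb_z\Big(\sum_{l\le N\min(\tau',k)}(D_l^*-\E D^*)>y/2\Big),
\]
and Lemma \ref{LN} also bounds the last term.

For $z=o_F$ and for general $v$, condition on the first block. It changes $|z|$ by at most $D_1^*$. For the tail at $o_F$, discard the event $\{D_1^*>\varepsilon y\}$ with a small fixed $\varepsilon$. \epf

For $x\in(0,\infty)^{L\setminus F}$ define the path $\xi$ as in (\ref{path}), with the coordinates in $F\cup\{0\}$ starting from zero and with $F$ always included in $S(t)$. It ends at the time $t_*$ when $S(t)=F$. The function $\Psi_i(x):=\xi_i(t_*)$ is homogeneous of degree one, and $0\le\Psi_i(x)\le K|x|$.

\begin{lemma}\label{Lfluid}
Let $F\ne L$. Let the points $z^y$ lie in the face of $F$, and let their finite coordinates, divided by $y$, tend to $x\in(0,\infty)^{L\setminus F}$. Then $\Sigma/y\to\Psi_i(x)$ in $\Pb_{z^y}$-probability. All the sets $S(t)$, $t<t_*$, are regular.
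\end{lemma}

\pf Let $\xi^y(t)$ be the record after $\lfloor yt/\bar\sigma\rfloor$ blocks, divided by $y$. In the coordinates $F\cup\{0\}$ we record increments. The increment over $kN$ blocks is $N\sum_{l<k}g_N(Z_{lN})$ plus a martingale. By Lemma \ref{LN} this martingale is $o(y)$ in probability, uniformly in $k\le ay$, for all $a$ and $N$. Use the same data for all $y$. Along a subsequence of any given sequence these estimates hold a.s., and so does $\max_{k\le ay}D_k^*=o(y)$. Fix such an outcome.

Taking $N=1$, we see that the paths $\xi^y$ are relatively compact for locally uniform convergence and have Lipschitz limits. Let $\chi$ be a limit. If $\chi_l>0$ on $[t_1,t_2]$ for all $l\in T\setminus F$, then by Lemma \ref{Lav}
\[
\frac{\chi(t_2)-\chi(t_1)}{t_2-t_1}\in\bar\sigma^{-1}\mathcal K_{T\cup F}.
\]
So for almost every $t$ the derivative $\chi'(t)$ is a convex combination of vectors $d(S)$, where $S$ is regular and contains $F$ and all limited coordinates positive at time $t$.

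We show that $\chi=\xi$ on $[0,t_*]$, one linear piece at a time. Suppose that the paths agree at the beginning $t_0$ of a piece, and let $T=S(t_0)$. List $L\setminus T$ as $l_1,\ldots,l_n$ in the order in which these coordinates of $\xi$ reached zero. Each of them was positive and reached zero with a negative slope. By (\ref{mono}),
\[
d_{l_k}(S)<0\qquad\text{whenever } l_k\in S\subset L\setminus\{l_1,\ldots,l_{k-1}\}.
\]
In particular, $\chi_{l_1}$ is nonincreasing. Being nonnegative, it vanishes after $t_0$. For almost every $t>t_0$, no set containing $l_1$ can then enter the convex combination with a positive weight. The same argument now excludes $l_2$, and so on. As long as the coordinates in $T\setminus F$ are positive, only $S=T$ remains. Hence $T$ is regular and $\chi'=d(T)$ on this piece.

Thus $\xi^y\to\xi$ in probability, uniformly on $[0,t_*]$. Fix $t<t_*$. Some coordinate in $L\setminus F$ is bounded away from zero on $[0,t]$, and within a block it changes by at most $D_k^*/y$. So $\mathcal N>\lfloor yt/\bar\sigma\rfloor$ with probability tending to one. By Lemma \ref{Lup}, the remaining part of $\Sigma$ is at most $2K_0|\xi_{L\setminus F}(t)|\,y$ in absolute value, again with probability tending to one. Let $t\uparrow t_*$. \epf

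\begin{lemma}\label{Ljump}
Let Condition T hold. Let $v\neq 0$ be a finite state in Case I, and $v=o_F$ in Case II. Put $V_0:=v$ and $V_k:=Z_k$ for $k\ge1$. Then
\[
\lim_{y\to\infty}y^\kappa\Pb_v(\Sigma>y)=\mu(G)\sum_{k\ge0}\E_v[b(V_k);\,k<\mathcal N]\in(0,\infty),
\]
where $G:=\{x:\ x_i+\Psi_i(x_{L\setminus F})>1\}$.
\end{lemma}

\pf The set $G$ contains $\{x_i>1\}$ and lies in $\{|x|>\varepsilon_0\}$ for some $\varepsilon_0>0$. Hence $0<\mu(G)<\infty$. The series converges, since $b$ is bounded on $\mathcal Z$ and $\E_v\mathcal N<\infty$. By A5(b), with positive probability $|U|$ exceeds $R_0$ during the first $\mathcal N$ blocks. (In Case II use comparison and the fact that the returns to $o_F$ cut the process into iid pieces.) So the series is positive, by Lemma \ref{Lrv}.

By homogeneity the spheres and the set $\{x_i+\Psi_i=1\}$ are $\mu$-null. If $F=L$, then $\mathcal N=1$ and Lemma \ref{Lrv} gives the claim. Let $F\ne L$. We first show that for a fixed initial state $w$, a fixed $t$ and $\varepsilon<\varepsilon_0$
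\begin{equation}\label{one}
y^\kappa\,\Pb_w\big(\Sigma>y-t,\ |\hat D|>\varepsilon y\big)\to b(w)\mu(G).
\end{equation}
On $\{|x|>\varepsilon\}$ the measures $y^\kappa\Pb_w(\hat D/y\in\cdot\,)$ converge weakly to $b(w)\mu$. Let the values of $\hat D/y$ tend to a point $x$ with positive coordinates and $x_i+\Psi_i(x_{L\setminus F})\ne1$. Then $\mathcal N>1$ for large $y$, and by Lemma \ref{Lfluid} the conditional probability of $\{\Sigma>y-t\}$ tends to $I_G(x)$. Such points have full $\mu$-measure, so the extended continuous mapping theorem gives (\ref{one}).

Fix $n$. Let $k_*$ be the first $k\le\mathcal N$ with $|\hat D_k|>\varepsilon y$, and $k_*=\infty$ if there is none. Condition on the first $k$ blocks and use (\ref{one}). The bound $y^\kappa\Pb(D^*>\varepsilon y)\le K\varepsilon^{-\kappa}$ permits dominated convergence, and
\[
y^\kappa\Pb_v(\Sigma>y,\ k_*=k+1)\to\mu(G)\,\E_v[b(V_k);\,k<\mathcal N],\qquad 0\le k<n .
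\]
If $k_*>n$, the first $n$ blocks contribute at most $n\varepsilon y$ to $\Sigma$ and to $|Z_n|$. For $\varepsilon$ small, depending on $n$, Lemma \ref{Lup} applies at time $n$ and gives
\[
\limsup_{y\to\infty}y^\kappa\Pb_v(\Sigma>y,\ k_*>n)\le K\,\E_v[1+|Z_n|;\ \mathcal N>n].
\]
Here $K$ does not depend on $n$. On $\{\mathcal N>n\}$ the sum $|Z_n|$ exceeds its initial value by at most $\Theta^*$, which is integrable. So the right side tends to zero as $n\to\infty$. \epf

\section{Proofs of Theorems \ref{Tstab}--\ref{Tcrit}}\label{Sproof}

\noindent\textbf{Proof of Theorem \ref{Tstab}}. Part 1) follows from Lemma \ref{Lup}, since $\Upsilon\le\Theta^*$ and $\Theta\le\Theta^*$ by (\ref{dom}).

For part 2) take $S\ne\emptyset$ with $d_j(S)>0$ for all $j\in S$, and let $\Gamma(n):=\sum_{l<n}\Delta^S(l)$. Choose $N$ with $\E\Gamma_j(N)>0$ for all $j\in S$. Emptying the unsaturated stations after every $N$ cycles can only decrease these increments. So $\Gamma_j(kN)$ dominates a random walk with positive drift. Also $\Delta^S_j(n)\ge-q_j(n)$, and $q_j(n)/n\to0$ a.s. Hence for some $R$ the event
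\[
\{R+\Gamma_j(n)>q_j(n)\ \text{ for all }n\ge0,\ j\in S\}
\]
has positive probability. On this event the system which starts with $R$ customers at each station of $S$, and none elsewhere, has the increments $\Delta^S(n)$ and never empties. Comparison and A5(b) finish the proof. \epf

\noindent\textbf{Proof of Theorem \ref{Tmain}}. Apply Lemma \ref{Ljump} in Case I. It remains to identify the series with $c(v)$. Splitting according to the block which contains cycle $n$, we have
\[
\E_v[r(U(n));\,n<\Upsilon]=\sum_{k\ge0}\E_v\big[b_{n-\sigma_k}(V_k);\ \sigma_k\le n,\ k<\mathcal N\big].
\]
By Lemma \ref{Lrv} and $\E_v\mathcal N<\infty$, we may let $n\to\infty$ term by term. \epf

\noindent\textbf{Proof of Theorem \ref{Tcrit}}. \emph{Step 1: rounds.} Run the system with station $j$ saturated next to the real one. A \emph{round} consists of the blocks up to the next visit of its chain $Z$ to $o_{\{j\}}$. At the end of a round the real system has customers only at station $j$. Let $Y_k$ be their number after $k$ rounds in the stopped process. This is a Markov chain absorbed at $0$.

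Consider a round started from $o_{\{j\}}$. Let $T$ and $X$ be the increments of coordinates $0$ and $j$ in the saturated system. By Lemma \ref{Lup} the set $\{j\}$ is regular, and $\Theta^*$ has a moment of order greater than one. By Lemma \ref{Lav} and the renewal-reward theorem, $\E X=\bar\sigma d_j(\{j\})\E\tau=0$. Lemma \ref{Ljump} in Case II gives
\begin{equation}\label{Xtail}
\Pb(X>y)\sim K_1y^{-\kappa}.
\end{equation}
Also $0<\E T<\infty$, because the series in that lemma is positive and $\mu\{x_0>1\}>0$.

\emph{Step 2: the influence of the boundary.} Let $\Gamma_j(n)$ be the saturated increment of coordinate $j$ over $n$ cycles. Let $Q$ be the maximum of $q_j(n)-\Gamma_j(n)$ over the cycles of the round. We claim that $Q$ has an exponential moment.

By (\ref{bottle}) and Lemma \ref{Lav} there are $N$ and $c>0$ such that coordinate $j$ of $g_N$ is at least $c$ outside a finite subset of the face. By Lemma \ref{Lcorr}, for a bounded $\varphi$ the process $\Phi_k:=\Gamma_j(\sigma_{kN})-\varphi(Z_{kN})$ has drift at least $c$ whenever $Z_{kN}\ne o_{\{j\}}$. Let $Q_k$ be the sum of the quotas $q_j$ over the $k$-th group of $N$ blocks. It has an exponential moment, by (\ref{geom}) and the Cauchy--Schwarz inequality. The increments of $\Phi$ are at least $-Q_k-K$ and are dominated by iid integrable variables. Hence, for small $a>0$,
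\[
\E\big[e^{-a(\Phi_{k+1}-\Phi_k)}\,\big|\,Z_{kN}=z\big]\le1-ca/2\qquad\text{uniformly in }z\ne o_{\{j\}}.
\]
Let $\tau'$ be the first $k\ge1$ with $Z_{kN}=o_{\{j\}}$. The round ends within $N\tau'$ blocks, so
\[
\E e^{aQ}\le\E e^{aQ_1}\sum_{k\ge0}\E\big[e^{-a\Phi_k};\ k<\tau'\big]<\infty .
\]

Let $(\hat T,\hat X)$ be the increments of the real stopped system over a round started with $z\ge1$ customers at station $j$. On $\{Q<z\}$ they equal $(T,X)$. Both pairs have norm at most $\Theta^*$, and $X,\hat X\ge-Q$. By H\"older's inequality $\ell(z):=\E_z\hat X$ satisfies $|\ell(z)|\le Ke^{-\varepsilon z}$ for small $\varepsilon>0$. We shall need the bound
\begin{equation}\label{green}
\sup_{z\ge1}\ \sum_{k\ge0}\E_z\big[e^{-\varepsilon Y_k};\ Y_k>0\big]<\infty .
\end{equation}
As $z\to\infty$, $\E_ze^{-\varepsilon\hat X}\to\E e^{-\varepsilon X}>1$. So for some $R$ the bounded process $e^{-\varepsilon Y_k}$ has drift at least $c_1e^{-\varepsilon Y_k}$, with $c_1>0$, when $Y_k\ge R$. Its drift is never below $-1$. The expected number of visits to $[1,R)$ is uniformly bounded, since $R$ quiet cycles lead from there to $0$. Summing the drifts gives (\ref{green}).

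By (\ref{green}) the compensator of $Y_k\ge0$ has integrable variation, so $Y_k$ converges a.s. Each positive state is visited finitely often. Hence $Y_k$ reaches $0$, and the busy period ends.

\emph{Step 3: the Laplace transform.} For small $\theta>0$ let $\lambda=\lambda(\theta)>0$ be the root of $\E e^{-\theta X-\lambda T}=1$. It is continuous in $\theta$ and tends to zero with $\theta$. Since $\E e^{-\theta X}-1=\E e^{-\theta X}(1-e^{-\lambda T})$, relation (\ref{Xtail}) and the Abelian theorem \cite[Theorem 8.1.6]{BGT} yield
\begin{equation}\label{lam}
\lambda\,\E T\sim\E\big(e^{-\theta X}-1+\theta X\big)\sim K\times
\begin{cases}
\theta^\kappa,&\kappa<2,\\
\theta^2\log(1/\theta),&\kappa=2,\\
\theta^2,&\kappa>2 .
\end{cases}
\end{equation}
In particular, $\lambda=o(\theta)$. Put
\[
\ell_\theta(z):=\frac{1-\E_ze^{-\theta\hat X-\lambda\hat T}}{\theta}
=\frac1\theta\,\E\big[e^{-\theta X-\lambda T}-e^{-\theta\hat X-\lambda\hat T};\ Q\ge z\big].
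\]
Then $\ell_\theta(z)\to\ell(z)$ as $\theta\to0$. For a small fixed $\varepsilon$ and all small $\theta$,
\[
|\ell_\theta(z)|\le2\E\big[\Theta^*e^{\theta Q};\,Q\ge z\big]\le Ke^{-\varepsilon z}.
\]
Let $\Theta_k$ be the final product of the first $k$ rounds. The process $e^{-\theta Y_k-\lambda\Theta_k}$ is bounded and ends at $e^{-\lambda\Theta}$. Summing its expected increments, we obtain
\[
\frac{1-\E_ze^{-\lambda\Theta}}{\theta}=\frac{1-e^{-\theta z}}{\theta}
+\sum_{k\ge0}\E_z\big[e^{-\theta Y_k-\lambda\Theta_k}\ell_\theta(Y_k);\ Y_k>0\big].
\]
By (\ref{green}) this is at most $z+K$, and as $\theta\to0$ it converges to
\[
h(z):=z+\sum_{k\ge0}\E_z[\ell(Y_k);\ Y_k>0]\ge z-K .
\]

For a general state $v$, condition on the first round. Its increments are integrable by Lemma \ref{Lup}, and $\lambda=o(\theta)$. Hence $(1-\E_ve^{-\lambda\Theta})/\theta$ tends to $\E_v[h(Y_1);\,Y_1>0]<\infty$. The limit is positive, by A5(b), comparison and the positivity of $h(z)$ for large $z$. Now express $\theta$ through $\lambda$ by (\ref{lam}) and apply Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT}. \epf

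\section{Polling systems with classical disciplines}\label{Spoll}

At a station with the branching property, $xe_i+J_i(x)$ is a sum of $x$ conditionally iid nonnegative vectors $\vartheta_1,\ldots,\vartheta_x$. This covers gated and exhaustive service, their binomial versions, and feedback. Condition A1 is clear. The Marcinkiewicz--Zygmund inequality gives A2 with $\gamma=\max(1/2,1/p)$ and $M_i=1+K\E[|\vartheta_1|^p\,|\,\omega]^{1/p}$. Serving $\lceil ax\rceil$ of the $x$ waiting customers, $0<a<1$, is a proportional discipline without the branching property.

At a limited station let $\vartheta_1,\vartheta_2,\ldots$ record the final product and the new customers of the successive potential services. The quota $q_j$ equals $k$ for $k$-limited service and is geometric for Bernoulli service. For nonpreemptive time-limited service it is the number of potential services begun before the timer expires. In the gated versions the server performs $\min(x,q_j)$ services. In the exhaustive versions it goes on until the quota is used or the queue is empty. All these disciplines satisfy A1 and A3.

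Let $m\ge2$ and let the final product be time. Suppose that, given the parameters of the cycle, the input is Poisson with positive rates, the service and switch-over times and the quotas are positive, and a served customer may leave the system. Then A5 holds and $C$ has positive entries.

\begin{corollary}\label{Cnull}
Let $L\ne\emptyset$ and let the stations of $B$ have the branching property. Let $\bar u$ be the mean of $U(1)$ for the process started from $o_L$. Suppose that $\bar u$ and $\E C$ have positive entries. Then
\begin{equation}\label{dL}
d(L)=\E\Delta^L(0)+\bar u\sum_{n\ge0}(\E A)^n\,\E C .
\end{equation}
If $s(1)\ge1$, then $\delta=\infty$. Consequently a busy period can have $\Upsilon<\infty$ a.s. and $\E\Theta=\infty$ only if $\delta=0$.
\end{corollary}

\pf By the branching property, $\E\bar U(n+1)=\E\bar U(n)\,\E A+\bar u$ and $\E\Delta^L(n)=\E\bar U(n)\,\E C+\E\Delta^L(0)$. This gives (\ref{dL}). If $s(1)\ge1$, the series has an infinite entry, so all coordinates of $d(L)$ are infinite. The last assertion follows from Theorem \ref{Tstab}. \epf

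Thus the open region of null recurrence found in \cite{M07,M08} does not survive the addition of one limited station. For $|L|=1$, formula (\ref{dL}) gives $\delta$ explicitly.

With several limited stations, the number of services in a visit may be correlated with their parameters. If it is not, the criterion and $\Psi$ are again explicit. Let the stations of $B$ have the branching property and let the $2m$ stages be independent. Suppose that for constant vectors $\bar h_j\ge0$
\[
\E J_j(x)=n_j(x)(\bar h_j-e_j),\qquad 0\le n_j(x)\le n_j(\infty)=:k_j,\qquad j\in L .
\]
This is so for the gated versions when the $\vartheta_l$ are identically distributed and independent of the quota. For $i\in B$ the same formula holds with $n_i(x)=x$ and $\bar h_i=\E h_i$. Put $\bar H:=(\bar h_{il})_{i,l=1}^m$, let $w$ be the column $(\bar h_{i0})_{i=1}^m$, and write $\sum_i\E\zeta_i=(\bar\zeta_0,\bar\zeta)$.

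\begin{corollary}
In this situation let $\bar H$ have spectral radius less than one, and put $G:=\sum_{n\ge0}\bar H^n$ and $\nu:=\bar\zeta G$. Then $s(1)<1$, and $\delta<0$ if and only if $\nu_j<k_j$ for all $j\in L$. In that case, with $x$ extended by zero on $B$ and $L\neq\emptyset$,
\[
\Psi(x)=xGw+(\bar\zeta_0+\nu w)\max_{j\in L}\frac{(xG)_j}{k_j-\nu_j}.
\]
\end{corollary}

\pf The column $a$ of row sums of $G$ satisfies $\bar Ha<a$. Applying the matrices $\E H^{(i)}$ to it in decreasing order of $i$, we get $(\E A)a_B<a_B$. So $s(1)<1$.

For the process started from $o_S$, let $n^S$ be a limit point of the Ces\`aro averages of the means of $n_i(x)$ over successive visits. Then $n_j^S\le k_j$ on $L$, with equality on $S$. The mean growth rates of the queues form the vector $\epsilon^S:=\bar\zeta-n^S+n^S\bar H$, so that $\epsilon^SG=\nu-n^S$. This vector equals $d(S)$ on $S$ and is nonnegative elsewhere. For regular $S$ it vanishes outside $S$, by Lemma \ref{Lav} and the boundedness of $\E\bar U(n)$. Also $d_0(S)=\bar\zeta_0+n^Sw$.

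If $\delta\ge0$, then $\epsilon^S\ge0$ for some $S\ne\emptyset$, and $\nu_j\ge k_j$ on $S$. If $\delta<0$, integrate along the path (\ref{path}), whose sets are regular by Lemma \ref{Lfluid}. This gives
\[
\int_0^{t_*}n^{S(t)}\,dt=xG+t_*\nu .
\]
Hence $0<(xG)_j\le(k_j-\nu_j)t_*$ for $j\in L$, with equality for the station which empties last. This proves $\nu_j<k_j$ and determines $t_*$, and with it $\Psi$. \epf

\begin{example}\rm
Let station 1 be gated and station 2 be $k$-limited, with arrival rates $\lambda_1,\lambda_2>0$. The service times are exponential. Their means $t_1,t_2$ are drawn independently at each visit from bounded distributions on $(0,\infty)$. The switch-over times are positive constants with sum $t_0$. Put $\rho_i:=\lambda_i\E t_i$.

Here $A=\lambda_1t_1$. Suppose that $\rho_1<1$, $\Pb(A>1)>0$ and $\log A$ is nonarithmetic. By Lemma \ref{LT}, Condition T holds with the root $\kappa>1$ of $\E A^\kappa=1$. By (\ref{dL}),
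\[
\delta=\frac{\lambda_2t_0-k(1-\rho_1-\rho_2)}{1-\rho_1}.
\]
As $\lambda_2$ grows, the tail of the busy period keeps the exponent $\kappa$ while $\delta<0$. At $\delta=0$ the exponent drops to $1/\min(\kappa,2)$, and for $\delta>0$ the busy period is infinite with positive probability.
\end{example}

\end{document}
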